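# The Value of Moving a Pinching Antenna in Synchronous Federated Learning: Latency, Power, and Antenna Count

Claude

*Autonomous unpublished manuscript*

**Abstract.** In synchronous federated learning (FL), a fresh sample of clients uploads in every round, so a pinching antenna (PA) could be repositioned for each sample. This paper determines how much such movement can improve the time-to-accuracy objective of Lin and Ding over the best fixed placement, with the sampling distribution optimized for each design. We assume $K$ i.i.d. draws per round, line-of-sight links, a common payload, clients alongside the waveguide, and service by the nearest antenna.

For equal transmit powers and $K\ge2$, one moving PA gains at most a factor $4/(1-2^{1-K})$, however long the waveguide is, and no bound below 4 is possible. Two moving PAs can gain an unbounded factor. Let $\Lambda\ge1$ be the waveguide length divided by the minimum transverse distance, and let $\beta$ bound the ratio of transmit powers. For $2\le M<K$, the worst-case gain of $M$ moving PAs over $n\ge M$ fixed ones equals
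$$1+(\Lambda/n)^2\min\{1,\beta M\Lambda^{-2/M}\}$$
up to absolute constants. We also give matching bounds for $M=1$ and $M\ge K$. Consequently, for fixed $K\ge3$, $M$ and $\beta$, guaranteeing a given factor between 3 and 4 takes $\Theta(\log\Lambda)$ fixed antennas if $M=1$, $\Theta(\Lambda^{1-1/M})$ if $2\le M<K$, and $\Theta(\Lambda)$ if $M\ge K$. The upper bounds hold at every signal-to-noise ratio (SNR), while the lower bounds use networks with weak links.

## I. Introduction

A round of synchronous FL ends when the last sampled client has uploaded its model. Under non-IID data, slow clients cannot simply be ignored, so the server must weigh the length of a round against the number of rounds. Pinching-antenna systems (PASS) add a physical control to this tradeoff, since the radiating point can be placed anywhere along a dielectric waveguide [2].

Lin and Ding [1] optimize the sampling distribution together with one PA position, using the exact expected maximum of $K$ i.i.d. latencies. In their design the clients change in every round, but the antenna stays where it is. We ask how much is lost by not moving it, and how many fixed antennas would make up for the loss.

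*a) Client sampling under stragglers.* Luo et al. [3] choose sampling probabilities to minimize the product of a round time and a convergence factor. Geng et al. [4] treat independent participation. Neither model has a movable antenna. In [1], and in the later outage-aware design [5], the position is chosen once before training.

*b) Reconfigurable PASS.* Lin, Chen and Ding [6] compare per-round placement with a conventional antenna at the center of the service area. Wang, So and Ding [7] study FL with a finite-speed PA and bound its rate gain for a single selected device. Jiang and Schotten [8] numerically compare per-slot and fixed placement for two users, and [9] quantifies the loss from restricting PAs to preinstalled positions. To our knowledge, the worst-case gain over a jointly optimized fixed design has not been determined.

*c) Stochastic facility location.* Comparing an advance decision with reoptimization is the theme of a priori optimization [10]. Huang and Li [11] approximate the best fixed centers for stochastic $k$-center. Fixed-center policies have also been analyzed for stochastic $k$-server [12], where the cost is movement rather than a maximum over a sample. We borrow four classical ideas: Lévy's symmetrization about a median, the factor-2 guarantee of the median for maximum distance on a line [13], farthest-first traversal [14], and the graded grids of quantization theory [15].

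Under the model of Section II, our contributions are as follows.

- For $K\ge2$, a PA fixed at the sampling median is within $(1+\sqrt\beta)^2/(1-2^{1-K})$ of one moving PA. The comparison extends to the whole latency tail.
- For fixed $\beta$, the constant $(1+\sqrt\beta)^2$ cannot be lowered even with $o(\log\Lambda)$ fixed antennas. With equal computation times, $O(\log\Lambda)$ antennas reduce it to any given constant above 1.
- For $2\le M<K$, we prove a distribution-free inequality between the covering radius of $n$ centers chosen before sampling and that of $M$ centers chosen afterwards.
- We determine the worst-case gain up to absolute constants, simultaneously in $K$, $M$, $n\ge M$, $\Lambda$ and $\beta$.

*d) Organization.* Section II defines the two designs. Section III treats one moving PA, and Section IV gives the general characterization. Section V evaluates the bounds, and Section VI concludes. Longer proofs are in the appendices.

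## II. System Model

We use the link model of [1]. Client $i$ has projection $u_i\in[0,L]$ on the waveguide, transverse distance $r_i\ge r>0$, computation time $a_i\ge0$, and transmit power $P_i=P/w_i$ with $1\le w_i\le\beta$. Every client uploads $S$ bits over bandwidth $B$. We assume $\Lambda\triangleq L/r\ge1$.

Given a finite nonempty set $X\subset[0,L]$ of antenna positions, each client is served by its nearest antenna, at distance $d_i(X)$ with
$$d_i(X)^2=\operatorname{dist}(u_i,X)^2+r_i^2 .$$
For $|X|>1$, this describes separately fed PAs, for example on closely spaced parallel waveguides, without coherent combining. Whenever we construct a position outside $[0,L]$, it is clipped to the nearest endpoint. This increases no distance.

The SNR is $P_i\eta_f/(\sigma^2d_i(X)^2)$, where $\eta_f$ is the Friis factor and $\sigma^2$ is the noise power. Measure length in units of $\sqrt{P\eta_f}/\sigma$ and time in units of $S\ln2/B$. The latency of client $i$ becomes
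$$t_i(X)=a_i+\phi\big(w_id_i(X)^2\big),\qquad \phi(s)\triangleq\frac1{\ln(1+1/s)},\quad\phi(0)\triangleq0. \tag{1}$$
Since $r$ is arbitrary, this normalization does not restrict the SNR.

**Lemma 1.** *The function $\phi$ is increasing and has the following properties.*

*(i) $s\le\phi(s)\le s+1$, and $\phi(\theta s)\le\max\{1,\theta\}\phi(s)$ for $\theta\ge0$.*

*(ii) Both $\phi$ and $d\mapsto\sqrt{\phi(wd^2)}$ are subadditive, for any $w>0$.*

*(iii) If $s>0$, $\phi(s)\le v$ and $0<\alpha<1$, then $\phi(s^\alpha v^{1-\alpha})\le v/\alpha$.*

*Proof.* See Appendix A. ∎

### A. Fixed and Moving Antennas

Each round draws clients $I_1,\dots,I_K$ i.i.d. from a distribution $q$ with positive entries. A fixed placement $X$, and $M$ antennas placed after the draw, give the respective round times
$$T(X)\triangleq\max_k t_{I_k}(X),\qquad T_M\triangleq\min_{|Y|\le M}T(Y).$$
Write $f(q,X)\triangleq\mathbb E[T(X)]$ and $f_M(q)\triangleq\mathbb E[T_M]$.

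The server waits for every sampled client, so antenna positions do not affect the learning iterates. Both designs therefore share the convergence factor of [1],
$$g(q)=\omega\sum_i\frac{c_i}{q_i}+\nu,$$
where $c_i>0$ is the statistical weight of client $i$, $\omega>0$ and $\nu\ge0$. As in [1], we take the product of the mean round time and $g$ as the design objective. Its optimal values are
$$J_n^{\rm fix}\triangleq\inf_{q,\,|X|\le n}f(q,X)g(q),\qquad J_M^{\rm mov}\triangleq\inf_q f_M(q)g(q).$$

**Definition 1.** For $n\ge M$, the *mobility gain* $\Gamma=\Gamma(K,M,n,\Lambda,\beta)$ is the supremum of $J_n^{\rm fix}/J_M^{\rm mov}$ over all finite networks above with parameters $(\Lambda,\beta)$, and over all $c_i,\omega,\nu$.

To prove $\Gamma\le A$, it suffices to find for each $q$ a set $X$ of at most $n$ points with $f(q,X)\le Af_M(q)$. For example, the uniform $n$-point grid has $\operatorname{dist}(u_i,X)\le L/(2n)$. Lemma 1(i) then gives
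$$\Gamma\le1+\frac{\Lambda^2}{4n^2}. \tag{2}$$

### B. A Two-Class Picture

The following informal example suggests what to expect. Take equal powers and $r=1$, so that latency grows roughly as squared distance. One anchor client receives almost all the sampling mass. Remote clients, spread along the waveguide, are drawn $\lambda\ll1$ times per round on average.

A few fixed antennas pay about $1+\lambda\Lambda^2$ per round. One moving PA does little better, because it must serve the anchor and a remote client at once and can only halve the distance. With $M$ moving PAs, a long link arises only when at least $M$ remote clients are drawn, so the cost is about $1+\lambda^M\Lambda^2$. Taking $\lambda=\Lambda^{-2/M}$ suggests a gain of $\Lambda^{2-2/M}$. We will prove that, for fixed $M<K$, this order survives reoptimizing $q$ and that no network exceeds it.

## III. One Moving Pinching Antenna

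Throughout this section $K\ge2$ and $M=1$. Define
$$\zeta_K\triangleq\frac1{1-2^{1-K}},\qquad \ell\triangleq\ln\Big(1+\frac{\Lambda}{\sqrt\beta}\Big).$$

### A. Median Placement

Fix $q$, and let $x_0$ be a median of $u_{I_1}$. Call a sample *two-sided* if $\min_ku_{I_k}\le x_0\le\max_ku_{I_k}$. Other samples are rare for large $K$, but rare rounds can dominate the mean latency. The next lemma shows that they form a small share of every tail event.

**Lemma 2.** *Let $\tilde T=\max_k\tilde t_{I_k}$ for fixed numbers $\tilde t_i\ge0$, and let $A>0$. If $\tilde T\le AT_1$ on every two-sided sample, then*
$$\mathbb P(\tilde T>A\tau)\le\zeta_K\,\mathbb P(T_1>\tau)\qquad\text{for all }\tau\ge0. \tag{3}$$
*In particular, $\mathbb E[\tilde T]\le\zeta_KAf_1(q)$.*

*Proof.* Label each draw $-$ or $+$ according to its side of $x_0$. Label draws at $x_0$ by independent coins, biased so that each label has total probability $1/2$. Let $p_\pm$ be the conditional probability of $\tilde t_{I_1}>A\tau$ given its label. Put $p=(p_++p_-)/2$ and $\Psi(p)=1-(1-p)^K$.

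The event $\{\tilde T>A\tau\}$ has probability $\Psi(p)$. By concavity, the probability that it occurs with all labels equal is
$$2^{-K}\big(\Psi(p_+)+\Psi(p_-)\big)\le2^{1-K}\Psi(p).$$
On the rest of the event the sample is two-sided, so $T_1>\tau$. This proves (3), and integration over $\tau$ gives the bound on the mean. ∎

**Theorem 1.** *For every network and every $q$, inequality (3) holds in each of the following cases.*

*(i) One fixed antenna: $\tilde T=T(\{x_0\})$ and $A=(1+\sqrt\beta)^2$.*

*(ii) A geometric array: $n=2k+1\ge3$, $\tilde T=T(X)$, and*
$$X=\Big\{x_0\pm r\sqrt\beta\,\big(e^{j\ell/k}-1\big):0\le j\le k\Big\},\qquad A=2+\frac{9\beta\ell^2}{(n-1)^2}.$$
*If all computation times are equal, the leading 2 may be replaced by 1.*

*(iii) Extra power: all computation times are equal, $\tilde T$ is the round time at $x_0$ after every power is multiplied by $(1+\sqrt\beta)^2$, and $A=1$. Here $T_1$ uses the original powers.*

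*(iv) Strong links: all computation times are equal, every link to $x_0$ carries at least $\mu>0$ bit/s/Hz, $\tilde T=T(\{x_0\})$, and $A=1+2\log_2(1+\sqrt\beta)/\mu$.*

*Proof.* See Appendix B. ∎

**Remark 1.** For identical devices, part (iii) says that a fixed PA with four times the power (6 dB) misses any deadline at most $\zeta_K$ times as often as a moving PA. The same position works for all deadlines. Since $T_1$ allows instantaneous movement, the comparison also covers finite-speed PAs under the same sampling and upload model.

### B. Sharpness under Optimal Participation

Could the fixed design avoid this loss by sampling its distant clients less often? To rule this out, we need a lower bound that is uniform in $q$. The following lemma extends the Cauchy–Schwarz argument behind the rule $q_i\propto\sqrt{c_i/t_i}$ of [3] to the maximum of $K$ draws.

**Lemma 3.** *Let $C=\sum_i\sqrt{c_i}$. If $\nu\ge K\omega C^2$, then for all $q$ and $X$,*
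$$f(q,X)g(q)\ge K\omega\Big(\sum_i\sqrt{c_it_i(X)}\Big)^2.$$

*Proof.* Let $Z=K^{-1}\sum_k\sqrt{c_{I_k}}/q_{I_k}$. Then
$$\mathbb E[Z^2]=\frac1K\sum_i\frac{c_i}{q_i}+\Big(1-\frac1K\Big)C^2\le\frac{g(q)}{K\omega}.$$
Since $T(X)\ge t_{I_k}(X)$ for each $k$, we have $\mathbb E[Z\sqrt{T(X)}]\ge\sum_i\sqrt{c_it_i(X)}$. Apply the Cauchy–Schwarz inequality. ∎

The constants in [1, Theorem 1] always satisfy this hypothesis. In that notation, $c_i=p_i^2G_i^2$ and $\nu\ge K\omega\sum_ip_iG_i^2\ge K\omega C^2$.

**Theorem 2.** *Let $K\ge2$ and $M=1$.*

*(i) For all $n,\Lambda,\beta$, we have $\Gamma\ge\frac{\beta}{3000}\min\{1,\ell^2/n^2\}$.*

*(ii) Fix $\beta$. Along any sequence with $\Lambda\to\infty$ and $n=o(\ln\Lambda)$,*
$$\liminf\Gamma\ge(1+\sqrt\beta)^2.$$

*Both bounds hold already for networks with zero computation times.*

*Proof.* See Appendix C. ∎

**Remark 2.** For equal powers and any fixed $n$, the supremum of $\Gamma$ over $\Lambda$ thus lies in $[4,4\zeta_K]$. A moving PA halves the distance to a remote client at every length scale, whereas each fixed antenna helps at only one scale. This is why logarithmically many fixed antennas are needed to get below 4.

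## IV. Several Moving Pinching Antennas: Multiscale Placement and Tight Characterization

We first solve a geometric problem and then transfer the result to the latency (1). Define
$$D(X)\triangleq\max_k\operatorname{dist}(u_{I_k},X),\qquad D_M\triangleq\min_{|Y|\le M}D(Y),$$
and let $V\triangleq\mathbb E[D_M^2]$ and $\alpha\triangleq1-1/M$.

### A. Multiscale Placement

Suppose that most samples can be covered well by $M$ centers chosen afterwards. How well can they be covered by centers chosen in advance? We begin with distances truncated at a single scale $\rho$.

**Lemma 4.** *Let $2\le M<K$. For every $q$ and $\rho>0$,*
$$\min_{|X|\le M}\mathbb E\big[\min\{D(X),\rho\}^2\big]\le2M(4V)^{1/M}\min\{\rho,eL/M\}^{2\alpha}. \tag{4}$$

*Proof.* See Appendix D. ∎

Different scales may call for different centers. Algorithm 1 combines them and halves the antenna budget from each scale to the next. It serves as an existence proof, and we make no claim about its running time.

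> **Algorithm 1: Multiscale Fixed Placement**
>
> **Input:** $q$, $\{u_i\}$, $L$, $K$, $M$, $n$, with $2\le M<K$ and $n\ge M$.
>
> 1. If $n<3M$, return a minimizer in (4) for $\rho=L$.
> 2. Let $h\ge1$ be the largest integer with $M(2^{h+1}-1)\le n$. For $0\le j\le h$, set $\rho_j=16^{-j}L/M$ and $m_j=2^{h-j}$.
> 3. Let $X_0$ be the uniform $M$-point grid. For $1\le j\le h$, let $X_j$ be a minimizer in (4) for $\rho=\rho_j$.
> 4. For each $j$ and $x\in X_j$, divide $[x-\rho_j,x+\rho_j]$ into $m_j$ equal intervals. Return the set $X$ of all their midpoints.

**Proposition 1.** *For $2\le M<K$ and $n\ge M$, Algorithm 1 returns at most $n$ positions, and*
$$\mathbb E[D(X)^2]\le2^{12}\,\frac{M}{n^2}\,L^{2-2/M}\,V^{1/M}. \tag{5}$$
*For the same placement,*
$$f(q,X)\le\Big(3+2^{13}\,\frac{\beta M\Lambda^{2-2/M}}{n^2}\Big)f_M(q). \tag{6}$$

*Proof.* See Appendix E. ∎

### B. The Mobility Gain

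We can now state the general result. The symbol $\asymp$ means that the ratio of the two sides lies between two positive absolute constants.

**Theorem 3.** *In the model of Section II, for all integers $K\ge1$ and $n\ge M\ge1$, and all $\Lambda,\beta\ge1$,*
$$\Gamma\asymp\begin{cases}1+\beta\min\Big\{1,\dfrac{\ln^2(1+\Lambda/\sqrt\beta)}{n^2}\Big\},&M=1<K,\\[3mm] 1+\dfrac{\Lambda^2}{n^2}\min\big\{1,\beta M\Lambda^{-2/M}\big\},&2\le M<K,\\[3mm] 1+\dfrac{\Lambda^2}{n^2},&K\le M.\end{cases} \tag{7}$$

*Proof.* See Appendix F. ∎

**Corollary 1.** *Fix $K\ge3$, $M$, $\beta$ and $A\in(3,4)$. As $\Lambda\to\infty$, the least $n\ge M$ with $\Gamma\le A$ is*
$$\Theta(\log\Lambda)\ \text{ if }M=1,\qquad\Theta(\Lambda^{1-1/M})\ \text{ if }2\le M<K,\qquad\Theta(\Lambda)\ \text{ if }M\ge K.$$

*Proof.* For $M=1$, sufficiency follows from Theorem 1(ii) and $2\zeta_K\le8/3<A$. Necessity follows from Theorem 2(ii) and $A<4$. In the other cases, (6) and (2) give sufficiency, and (7) gives necessity. ∎

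**Remark 3.** Take equal powers, a fixed $n=M$, and $K>M$. The worst-case gain is $\Theta(1)$ for one PA, $\Theta(\Lambda)$ for two, and $\Theta(\Lambda^{4/3})$ for three. Once $K>M$, the order in (7) does not depend on $K$. Power disparity matters more: for $M\ge2$ and $\beta\ge\Lambda^{2/M}$, the elementary bound (2) is already tight up to a constant.

## V. Numerical Illustration

The values below are evaluations of the proved bounds. No training experiments were run. For equal powers and $n=M=1$, Theorems 1 and 2 give the following ranges, with upper endpoints rounded up.

| $K$ | 2 | 3 | 5 | 10 | 20 |
|---|---|---|---|---|---|
| $\sup_\Lambda\Gamma$ | $[4,8]$ | $[4,5.34]$ | $[4,4.27]$ | $[4,4.008]$ | $[4,4.00001]$ |

Next, take identical devices, $K=10$ and $\Lambda=1000$. By Theorem 1(ii), 31 geometrically spaced antennas are within a factor 1.5 of one moving PA. The uniform-grid bound (2) needs 708 antennas for the same guarantee.

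Our worst-case networks have SNR at most 0 dB, and strong links leave much less to gain. Take $B=10$ MHz, $P=23$ dBm and noise density $-174$ dBm/Hz, as in [1]. Assume also a 28 GHz carrier, identical devices, and links no longer than 15 m. Every link then carries at least 13.9 bit/s/Hz. For $K=10$, Theorem 1(iv) bounds the gain of one moving PA by 1.15.

## VI. Conclusions

We determined, up to absolute constants, the worst-case value of per-round PA movement in synchronous FL with i.i.d. sampling, a common payload and nearest-antenna service. With equal powers and at least two draws per round, one moving PA gains only a constant, whose worst-case value tends to 4 as $K$ grows. Several moving PAs can gain a power of $\Lambda$, because one can stay near the frequently sampled clients while the others serve rare ones. Coherent combining, and sampling that adapts to the current antenna positions, lie outside this model and remain to be studied.

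## Appendix A: Proof of Lemma 1

The bounds $1/(s+1)\le\ln(1+1/s)\le1/s$ give $s\le\phi(s)\le s+1$. With $y=1/s$, the ratio $\phi(s)/s=y/\ln(1+y)$ increases in $y$, and hence decreases in $s$. Together with the monotonicity of $\phi$, this proves (i).

Any function $\psi$ with $\psi(0)=0$ and $\psi(s)/s$ nonincreasing is subadditive. Both functions in (ii) have this property.

For (iii), put $y=1/v$. The hypothesis gives $1/s\ge e^y-1$. By Hölder's inequality,
$$e^{\alpha y}-1=\alpha\int_0^ye^{\alpha z}\,dz\le\alpha(e^y-1)^\alpha y^{1-\alpha}\le\frac1{s^\alpha v^{1-\alpha}}.$$
Thus $1/\phi(s^\alpha v^{1-\alpha})\ge\alpha y$. ∎

## Appendix B: Proof of Theorem 1

By Lemma 2, it suffices to consider a two-sided sample. Let $y$ attain $T_1$, and put $R^2=\max_iw_id_i(y)^2$, where $i$ ranges over the sampled clients. Then $\phi(R^2)\le T_1$. If all computation times equal $a$, then $T_1=a+\phi(R^2)$.

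Every sampled $u_i$ lies within $R$ of $y$, and so does $x_0$ because the sample is two-sided. Hence
$$d_i(x_0)\le d_i(y)+R,\qquad|u_i-x_0|\le2R,\qquad\sqrt{w_i}\,r_i\le R. \tag{8}$$

*(i)* Lemma 1 and (8) give
$$\sqrt{\phi(w_id_i(x_0)^2)}\le\sqrt{\phi(w_id_i(y)^2)}+\sqrt{\beta T_1}.$$
Apply the triangle inequality in $\mathbb R^2$, with $\sqrt{a_i}$ as the other coordinate. This yields
$$\sqrt{t_i(x_0)}\le\sqrt{t_i(y)}+\sqrt{\beta T_1}\le(1+\sqrt\beta)\sqrt{T_1}.$$

*(ii)* Put $b=r\sqrt\beta$ and $z=b+|u_i-x_0|\in[b,be^\ell]$. Then $z$ lies between two consecutive terms of the sequence $z_j=be^{j\ell/k}$. On that interval, $\min\{z-z_j,z_{j+1}-z\}/z$ is largest at the midpoint, where it equals $\tanh(\ell/(2k))$. Therefore
$$\operatorname{dist}(u_i,X)\le\frac{z\ell}{n-1}.$$
By (8), $\sqrt{w_i}\,z\le3\sqrt\beta R$. It follows that $w_i\operatorname{dist}(u_i,X)^2\le\theta R^2$, where $\theta=9\beta\ell^2/(n-1)^2$. Lemma 1 now gives
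$$t_i(X)\le a_i+\phi(w_ir_i^2)+\phi(\theta R^2)\le(2+\theta)T_1.$$
With equal computation times, $t_i(X)\le a+\phi((1+\theta)R^2)\le(1+\theta)T_1$.

*(iii)* Put $s=\max_iw_id_i(x_0)^2$. By (8), $s\le(1+\sqrt\beta)^2R^2$. The power increase divides $s$ by $(1+\sqrt\beta)^2$, so $\tilde T\le a+\phi(R^2)=T_1$.

*(iv)* The same bound on $s$ gives
$$\ln(1+1/R^2)\le\ln(1+1/s)+2\ln(1+\sqrt\beta).$$
Divide by $\ln(1+1/s)\ge\mu\ln2$ to obtain $\phi(s)\le A\phi(R^2)$. Hence $\tilde T\le AT_1$. ∎

## Appendix C: Proof of Theorem 2

The networks here and in Appendix F have $r_i=r=1$, $L=\Lambda$, $a_i=0$ and $\omega=1/K$. There is an anchor with $u_0=0$ and $w_0=1$, and there are $m>n$ remote clients with $w_j=\beta$. By Lemma 1(i),
$$t_j(X)\ge\beta\operatorname{dist}(u_j,X)^2\quad(j\ge1),\qquad T_M\le1+Q, \tag{9}$$
where $Q\triangleq\min_{|Y|\le M}\max_kw_{I_k}d_{I_k}(Y)^2$.

Choose $b\ge1$ and $\kappa>0$ with $\lambda\triangleq\kappa/b^2\le1/\beta$. For $1\le j\le m$, set
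$$\eta=\frac{\ln(1+\Lambda/b)}m,\qquad z_j=be^{j\eta},\qquad u_j=z_j-b,\qquad\sqrt{c_j}=\frac1{mz_j}.$$
Let $\sqrt{c_0}=1/b$ and $\nu=4/b^2$. Since $C\le2/b$, Lemma 3 applies.

*Fixed design.* The $m$ intervals $\{x:|\ln((x+b)/z_j)|<\eta/2\}$ are disjoint, so at least $m-n$ of them contain no antenna. For each such $j$, we have $\operatorname{dist}(u_j,X)\ge z_j(1-e^{-\eta/2})$. Lemma 3 and (9) give
$$J_n^{\rm fix}\ge\beta(1-n/m)^2(1-e^{-\eta/2})^2. \tag{10}$$

*Moving design.* Take $q_j=\kappa/(Kmz_j^2)$ for $j\ge1$, and give the remaining mass to the anchor. The remote mass is at most $\lambda/K\le1/2$, so $Kq_0\ge1$ and
$$g(q)\le\frac1{b^2}+\frac1\kappa+\frac4{b^2}=\frac{1+5\lambda}\kappa.$$
Put $\chi=\beta/(1+\sqrt\beta)^2$. There are three cases.

- If no draw is remote, then $Q=1$.
- If exactly one draw is remote, say client $j$, place the PA at $u_j\sqrt\beta/(1+\sqrt\beta)$. This gives $Q\le\beta+\chi z_j^2$.
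- If several draws are remote and $j$ is the farthest, place the PA at 0. This gives $Q\le\beta(1+u_j^2)\le\beta z_j^2$.

For a given $j$, the last two cases have probabilities at most $Kq_j$ and $Kq_j\lambda$. Since $\sum_{j\ge1}Kq_j\le\lambda$ and $\sum_{j\ge1}Kq_jz_j^2=\kappa$, we obtain
$$f_1(q)\le2+\beta\lambda+\kappa(\chi+\beta\lambda).$$
Using $\beta\lambda\le1$ gives
$$J_1^{\rm mov}\le(1+5\lambda)(\chi+\beta\lambda+3/\kappa). \tag{11}$$

For (i), take $b=\sqrt\beta$, $\kappa=1$ and $m=2n$. The right side of (11) is at most 30. Also $1-e^{-\ell/(4n)}\ge\frac15\min\{1,\ell/n\}$, so (10) proves the claim.

For (ii), take $b=\kappa=\sqrt\Lambda$ and $m=\lceil\sqrt{n\ln\Lambda}\,\rceil$. These choices are admissible for large $\Lambda$, and they give $\lambda\to0$, $n/m\to0$ and $\eta\to\infty$. The ratio of the right sides of (10) and (11) tends to $\beta/\chi=(1+\sqrt\beta)^2$. ∎

## Appendix D: Proof of Lemma 4

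Let $W$ be the minimum in (4), which exists by compactness. Set the first draw aside. From the others, form $M$ disjoint blocks of $p=\lfloor(K-1)/M\rfloor\ge1$ draws.

Since $K\le M(p+1)\le2Mp$, all $K$ draws can be covered by $2M$ sets of size $p$. A maximum of nonnegative numbers is at most their sum. Hence, for every fixed nonempty $X$ with $|X|\le M$, the expected maximum of $\min\{\operatorname{dist}(u_{I_k},X),\rho\}^2$ over one block is at least $W/(2M)$.

Let $Y_0=u_{I_1}$. For $j=1,\dots,M$, let $Y_j$ be a point of block $j$ farthest from $\{Y_0,\dots,Y_{j-1}\}$. Let $\xi_j$ be the minimum of that distance and $\rho$. The preceding set has at most $M$ points and is independent of block $j$. Thus, conditionally on the first draw and the earlier blocks, $\xi_j^2$ has mean at least $W/(2M)$. Iterating gives
$$\mathbb E\Big[\prod_{j=1}^M\xi_j^2\Big]\ge\Big(\frac W{2M}\Big)^M. \tag{12}$$

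Sort these values as $\xi_{(1)}\ge\dots\ge\xi_{(M)}$. Consider $Y_0$ together with the $k$ points having the largest values. For any two of them, the later point is at distance at least its own $\xi_j$ from the earlier one. These $k+1$ points of $[0,L]$ are therefore pairwise at least $\xi_{(k)}$ apart, so
$$\xi_{(k)}\le\min\{\rho,L/k\}.$$

Moreover, two of the $M+1$ points share a nearest center in a placement attaining $D_M$. Hence $\xi_{(M)}\le2D_M$.

Finally, $M^{M-1}/(M-1)!=\prod_{k=1}^{M-1}(1+1/k)^k\le e^{M-1}$. Combining these facts,
$$\prod_{j=1}^M\xi_j\le2D_M\min\Big\{\rho^{M-1},\frac{L^{M-1}}{(M-1)!}\Big\}\le2D_M\min\{\rho,eL/M\}^{M-1}.$$
Squaring, taking expectations and using (12) proves (4). ∎

## Appendix E: Proof of Proposition 1

Put $H=2M(4V)^{1/M}(L/M)^{2\alpha}$. Since $4M^2\le4^M$ for $M\ge2$, we have $M^2H\le8ML^{2\alpha}V^{1/M}$. For (5), it therefore suffices to show
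$$\mathbb E[D(X)^2]\le2^9(M/n)^2H. \tag{13}$$

If $n<3M$, truncation at $\rho=L$ has no effect. Lemma 4 gives $\mathbb E[D(X)^2]\le e^2H\le9e^2(M/n)^2H$, which implies (13).

Now let $n\ge3M$. The construction uses at most $M\sum_jm_j=M(2^{h+1}-1)\le n$ points. Maximality of $h$ gives $4^{-h}\le16(M/n)^2$. Since $2\alpha\ge1$, Lemma 4 gives
$$\mathbb E\big[\min\{D(X_j),\rho_j\}^2\big]\le16^{-j}H,\qquad1\le j\le h.$$

By construction, $D(X_0)\le\rho_0$ and $X_h\subseteq X$. Also, $D(X_j)\le\rho_j$ implies $D(X)\le\rho_j/m_j$.

If $D(X_h)\le\rho_h$, then $D(X)\le\min\{D(X_h),\rho_h\}$. Otherwise, let $j\ge1$ be the first index with $D(X_j)>\rho_j$. Then $D(X)\le\rho_{j-1}/m_{j-1}=8\rho_j/m_j$. In both cases,
$$D(X)^2\le64\sum_{j=1}^h4^{j-h}\min\{D(X_j),\rho_j\}^2.$$
Taking expectations gives $\mathbb E[D(X)^2]\le\frac{64}3\,4^{-h}H$. This proves (13), and hence (5).

To prove (6), write $F=f_M(q)$. Every sample satisfies $T_M\ge\phi(D_M^2)\ge D_M^2$ and $T_M\ge\phi(r^2)$. Thus $V\le F$ and $\phi(r^2)\le F$. Put $s_0=r^{2\alpha}F^{1-\alpha}$. Lemma 1(iii) and (5) give
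$$\phi(s_0)\le2F,\qquad\mathbb E[D(X)^2]\le2^{12}M\Lambda^{2\alpha}s_0/n^2.$$
Each sampled client satisfies $a_i+\phi(w_ir_i^2)\le T_M$. By Lemma 1(i) and (ii),
$$T(X)\le T_M+\phi\big(\beta D(X)^2\big)\le T_M+\phi(s_0)\Big(1+\frac{\beta D(X)^2}{s_0}\Big).$$
Taking expectations proves (6). ∎

## Appendix F: Proof of Theorem 3

*Upper bounds.* For $K\le M$, use (2). For $2\le M<K$, take the smaller of the bounds (2) and (6).

For $M=1<K$, Theorem 1(i) gives $\Gamma\le8\beta$. It remains to show $\Gamma=O(1+\beta\ell^2/n^2)$.

- If $n\ge3$, apply Theorem 1(ii) with the largest odd $n'\le n$. Since $n'-1\ge n/2$, this gives $\Gamma\le4+72\beta\ell^2/n^2$.
- If $n\le2$ and $\ell\ge1$, then $8\beta\le32\beta\ell^2/n^2$.
- If $n\le2$ and $\ell<1$, then $\Lambda=\sqrt\beta(e^\ell-1)\le2\sqrt\beta\,\ell$, and (2) gives $\Gamma\le1+\beta\ell^2/n^2$.

*Lower bounds.* A one-client network gives $\Gamma\ge1$, so it suffices to obtain the second summand in each line of (7). Theorem 2(i) does this for $M=1<K$.

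For the other cases, use the anchor and remote clients described before (9), now with
$$m=2n,\qquad u_j=j\Lambda/m,\qquad\sqrt{c_j}=1/m,\qquad c_0=1,\qquad\nu=4.$$
Here $C=2$, so Lemma 3 applies. Under any fixed placement, at least $n$ remote clients have $\operatorname{dist}(u_j,X)\ge\Lambda/(4n)$. Hence
$$J_n^{\rm fix}\ge\frac{\beta\Lambda^2}{64n^2}. \tag{14}$$

For the moving design, take $q_j=\lambda/(Km)$ for $j\ge1$, where $0<\lambda\le1/2$. Then
$$g(q)\le\frac2K+\frac1\lambda+4\le\frac4\lambda.$$

If $K\le M$, each sampled client can have its own antenna, so $T_M\le1+\beta$. Taking $\lambda=1/2$ gives $J_M^{\rm mov}\le16\beta$. With (14), this yields $\Gamma\ge\Lambda^2/(1024n^2)$.

If $2\le M<K$, let $N_{\rm r}$ count the remote draws. A union bound gives $\mathbb P(N_{\rm r}\ge j)\le\lambda^j/j!$. There are four cases.

- If $N_{\rm r}=0$, then $Q=1$.
- If $1\le N_{\rm r}<M$, every sampled client can have its own antenna, so $Q\le\beta$.
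- If $N_{\rm r}=M$, placing the antennas at the sampled remote clients gives $Q\le\beta+\Lambda^2$.
- If $N_{\rm r}>M$, any placement gives $Q\le\beta+\beta\Lambda^2$.

By (9),
$$f_M(q)\le2+\beta\lambda+\frac{\Lambda^2\lambda^M}{M!}(1+\beta\lambda).$$
Choose $\lambda=\min\{1/2,(M/e)\Lambda^{-2/M}\}$. Since $M!\ge(M/e)^M$, we get $f_M(q)\le3+2\beta\lambda$. Therefore $J_M^{\rm mov}\le24\max\{1/\lambda,\beta\}$. Combining this with (14),
$$\Gamma\ge\frac{\Lambda^2}{1536\,n^2}\min\{1,\beta\lambda\}\ge\frac{\Lambda^2}{1536\,e\,n^2}\min\{1,\beta M\Lambda^{-2/M}\}.\qquad∎$$
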